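# Two-Stage Learning-to-Defer for Mean Average Precision: Consistency and a Sharp Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage Learning-to-Defer (L2D) has been applied to object detection, but its guarantees concern costs that add up over images. Detectors are judged by mean average precision (mAP), which pools the boxes of all images. We determine how well deferral can be learned for mAP itself. When mAP is averaged over $L$ overlap thresholds, the best ratio achievable in polynomial time is exactly

$$\kappa_L=\Big(\sum_{\ell=1}^L\big(\sqrt{\ell}-\sqrt{\ell-1}\big)^2\Big)^{-1},$$

unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This equals $1$ for the single threshold of Pascal VOC and about $0.6356$ for the ten thresholds of COCO. Our algorithm attains this ratio against any rejector class of finite dimension, on every distribution, using only a cost-sensitive deferral oracle. For one threshold, its annotation complexity is optimal up to logarithms in the dimension and the accuracy. In that case we also characterize the Bayes-optimal rejector, and show that the best guarantee of a fixed per-image cost is exactly one half of the optimal mAP.

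## 1. Introduction

Learning-to-Defer sends each query either to a model or to one of several experts (Madras et al., 2018; Mozannar & Sontag, 2020). In the two-stage setting the agents are frozen and only the rejector is learned (Narasimhan et al., 2022; Mao et al., 2023). Montreuil et al. (2025) extended this setting to tasks that couple classification with regression. Their leading example is object detection, where one agent must supply both labels and boxes. They prove consistency for the expected cost of a query, train with the mAP of a single image as that cost, and report the mAP of the data set.

These objectives can be almost opposite. Suppose every image contains one object from each of classes 1 and 2, and one object from a random class in $\{3,\dots,n\}$. Agent 0 finds exactly the first two objects, and agent 1 finds exactly the third. Per-image mAP prefers agent 0 on every image, by $2/3$ to $1/3$. On the data set, the two agents score $2/n$ and $1-2/n$.

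Reweighting the classes repairs this example but not the general problem. The value of a box depends on the boxes reported for all other images. Each deferral decision affects every class. Finally, a box has only one score, which must express both whether its label is right and how well it is localized. We address these difficulties with three contributions.

(i) **Optimal deferral.** Once the chosen agent's boxes are optimally rescored, single-threshold mAP is concave in the rejector. This gives a characterization of the Bayes rejector and a consistency bound. No fixed per-image cost can guarantee more than half of the optimum.

(ii) **Efficient agnostic learning.** We reduce deferral for mAP to ordinary cost-sensitive deferral. The reduction attains the ratio $\kappa_L$, has no minimizability gap, and is polynomial in the numbers of classes and agents. The learned system queries one agent per image.

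(iii) **The price of interdependence.** For every $L\ge2$, beating $\kappa_L$ is NP-hard. Thus $\kappa_L$ is the exact computational price of grading localization together with classification.

## 2. Related Work

**Learning-to-Defer.** Consistency guarantees are known for classification, regression, multi-task costs and imbalanced experts (Mao et al., 2023; 2024; Montreuil et al., 2025; Cortes et al., 2026). These results all concern the expectation of a per-query cost.

**Routing among detectors.** Qiu et al. (2024) pose the problem of offloading images so as to maximize pooled mAP. They observe that per-image mAP is misleading, and propose the marginal gain in a fixed context as a reward, without an optimality guarantee. Theorem 4.6 shows that marginal gains are exactly right when the scores are calibrated and the context is the optimal system's own output. Oksuz et al. (2024) use calibration to combine detectors, and Li et al. (2020) train scores to reflect localization quality. Our square-root target is a version of the latter idea with a worst-case optimal guarantee.

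**Non-decomposable metrics.** For a fixed population of items, ranking by posterior probability optimizes the precision–recall curve (Clémençon & Vayatis, 2009). In deferral, the population is itself being chosen. Existing consistent reductions treat concave or linear-fractional functions of a confusion matrix (Narasimhan et al., 2024), and direct stochastic optimization of average precision guarantees stationary points (Qi et al., 2021). We borrow from Eban et al. (2017) the idea of integrating recall over precision levels, with one Lagrange multiplier per level. They apply it to a hinge relaxation, whereas our use of it loses only a discretization error.

**Proof techniques.** Our learner builds on multiaccuracy boosting and omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Its annotation-free step follows the least-favorable-labeling idea of Balsubramani & Freund (2015); Casacuberta et al. (2026) give a related reduction for ordinary agnostic learning. Our hardness proof uses random colorings of labels, in the spirit of the partition systems of Feige (1998).

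## 3. Preliminaries

**Detection scenario.** There are $n$ classes, agents $j\in\mathcal A=\{0,\dots,J\}$ with fees $\beta_j\in[0,1]$, and intersection-over-union (IoU) thresholds $0<o_1<\dots<o_L\le1$. A draw $(x,m,z)\sim\mathcal D$ consists of an image, the agents' outputs and an annotation. The annotation contains $z_c$ objects of class $c$. We treat $G_c=\mathbb E z_c\in(0,\infty)$ as known; a relative error $\varepsilon$ in these numbers changes every mAP by $O(\varepsilon)$.

For each class $c$, the output $m_j$ contains an ordered list of $M$ boxes with non-increasing *native scores* $s^0_{cji}$. Short lists are padded with empty boxes of lowest score. Matching at threshold $o_\ell$ gives box $i$ a true-positive flag $Y^\ell_{cji}\in\{0,1\}$. Our positive results use only that, for every $k$,

$$z_c\ \ge\ \sum_{i\le k}Y^1_{cji}\ \ge\ \dots\ \ge\ \sum_{i\le k}Y^L_{cji}.\tag{1}$$

The usual greedy matching rules satisfy (1): by induction on $k$, the objects matched at a higher threshold are among those matched at a lower one.

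**Policies.** A *slot function* is a family $h=(h_{cji})$ in which $h_{cji}$ is a bounded measurable function of $(x,m_j)$. Write $\langle g,h\rangle_c=\mathbb E\sum_{j,i}g_{cji}h_{cji}$ and $\langle g,h\rangle=\sum_c\langle g,h\rangle_c$, with associated norms $\|\cdot\|_c$ and $\|\cdot\|$.

A *policy* $P=(\pi,s)$ consists of a rejector $\pi(x)\in\Delta(\mathcal A)$ and a slot function $s$ that is non-increasing in $i$. It queries one agent $j\sim\pi(x)$ and reports that agent's boxes with scores $s$. The order within each list is preserved, so the flags are unchanged. The expected fee is $B(\pi)=\mathbb E\sum_j\pi_j(x)\beta_j$.

**Average precision.** A *selector* of $P$ for class $c$ has the form

$$a_{cji}=\pi_j(x)\big(1_{s_{cji}>\tau}+\gamma\,1_{s_{cji}=\tau}\big),\qquad \tau\in\mathbb R,\ \gamma\in[0,1].$$

The parameter $\gamma$ corresponds to breaking ties at random across images. The selectors are totally ordered pointwise, and their masses $\langle a,1\rangle_c$ fill $[0,M]$. Let $a_{c,v}$ be the selector of mass $\min(v,M)$, and put

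$$T_c[h](v)=\langle a_{c,v},h\rangle_c .$$

We use the same formula for the flags. Thus $T_c[Y^\ell](v)$ is the number of true positives per image when the pooled ranking is cut at $v$ boxes per image. For a Lipschitz, eventually constant curve $T$ with $T(0)=0$, define

$$A(T)=\int_0^\infty\frac{T(v)}{v}\,T'(v)\,dv=\frac12\int_0^\infty\frac{T(v)^2}{v^2}\,dv.\tag{2}$$

The second equality is integration by parts. Since $T/v$ is precision and $T/G_c$ is recall, $A(T)/G_c$ is the area under the precision–recall curve. We use this area without interpolation.

## 4. Two-Stage L2D for mAP: Theoretical Analysis

### 4.1 Formulating the True Objective

**Definition 4.1 (True deferral objective).** For a policy $P=(\pi,s)$,

$$\mathrm{mAP}(P)=\frac1{nL}\sum_{c=1}^n\sum_{\ell=1}^L\frac{A(T_c[Y^\ell])}{G_c},\qquad F(P)=\mathrm{mAP}(P)-B(\pi).$$

We first ask whether a better per-image cost would suffice. For $L=1$, call the agents *calibrated* if $s^0_{cji}=\mathbb E[Y^1_{cji}\mid x,m_j]$.

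**Theorem 4.2 (Per-image costs guarantee exactly one half).** *Let $L=1$, with zero fees and calibrated agents.*

*(a) Every rejector that minimizes the expected cost $\sum_{c,i}G_c^{-1}\big((s^0_{cji})^2-2s^0_{cji}Y^1_{cji}\big)$ attains at least half of the optimal mAP.*

*(b) Let $\rho(m_j,z)$ be any real-valued cost, possibly depending on $(G_c)$, and let $\varepsilon>0$. There is an instance with one class and two agents on which a rejector minimizing the expected cost $\rho$ attains at most $\frac12+\varepsilon$ of the optimal mAP, under every rescoring.*

Optimizing pooled mAP over the rejector alone is not a remedy.

**Proposition 4.3 (Rescoring is needed).** *With native scores, maximizing $\mathrm{mAP}(\pi,s^0)$ is NP-hard to approximate within $n^{1-\varepsilon}$, for every $\varepsilon>0$. This holds for two agents and an explicitly given finite distribution.*

Both proofs are in Appendix D.

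### 4.2 Surrogate Objective

**The square-root target.** Put $w_\ell=\sqrt\ell-\sqrt{\ell-1}$ and $\kappa=\kappa_L=1/\sum_\ell w_\ell^2$. Define

$$Y_{cji}=\frac1{\sqrt L}\sum_\ell w_\ell Y^\ell_{cji}\in[0,1],\qquad \eta_{cji}=\mathbb E[Y_{cji}\mid x,m_j].$$

A box that is correct at exactly the first $k$ thresholds has target $\sqrt{k/L}$. For a $[0,1]$-valued slot function $h$, the surrogate objective is

$$\Psi(P;h)=\frac{\kappa}{n}\sum_c\frac{A(T_c[h])}{G_c}-B(\pi).$$

**Lemma 4.4 (Comparison).** *Every policy satisfies*

$$\kappa\,\mathrm{mAP}(P)-B(\pi)\le\Psi(P;\eta)\le F(P).$$

*In particular, $\Psi(\cdot;\eta)=F$ when $L=1$.*

**Optimal deferral rule.** Let $\bar h_{cj1}\ge\dots\ge\bar h_{cjM}$ be the increments of the least concave majorant of $k\mapsto\sum_{i\le k}h_{cji}$. This is isotonic regression within one list. Define a measure of mass $M$ on $[0,1]$ by

$$\nu_c^{\pi,h}=\mathbb E\sum_{j,i}\pi_j(x)\,\delta_{\bar h_{cji}} .$$

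It is affine in $\pi$. For a finite measure $\nu$ on $[0,1]$, let $T_\nu(v)$ be the integral over $[0,v]$ of its decreasing quantile function, extended by zero beyond its total mass. Write $A(\nu)=A(T_\nu)$ and

$$\varphi_\nu(q)=\int_0^\infty\frac{T_\nu(v)}{v^2}\,\big(q-T_\nu'(v)\big)_+\,dv\ \in[0,\infty].$$

**Lemma 4.5 (Optimal rescoring).** *Every policy with rejector $\pi$ has $T_c[h]\le T_{\nu_c^{\pi,h}}$, with equality for $s=\bar h$. Hence*

$$V(\pi;h):=\max_s\Psi((\pi,s);h)=\frac\kappa n\sum_c\frac{A(\nu_c^{\pi,h})}{G_c}-B(\pi).$$

**Theorem 4.6 (Concavity and the Bayes rejector).** *The function $V(\cdot;h)$ is concave and has a maximizer. Let $\pi$ be a rejector such that $\nu_c=\nu_c^{\pi,\eta}$ has $A(\nu_c)>0$ for every $c$. Then $\pi$ maximizes $V(\cdot;\eta)$ if and only if, almost surely, $\pi(x)$ is supported on the minimizers of*

$$C_j^\pi(x)=\beta_j-\frac\kappa n\sum_c\frac1{G_c}\,\mathbb E\Big[\sum_i\varphi_{\nu_c}(\bar\eta_{cji})\,\Big|\,x\Big].$$

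*For $L=1$, this is the condition for $(\pi,\bar\eta)$ to maximize $F$ over all policies.*

The optimal rejector is therefore cost-sensitive, but its costs depend on the precision–recall curves that it produces. A fixed per-image cost cannot express this dependence.

**Consistency of the surrogate.** Let $\Delta(h)=\frac1n\sum_c\|h-\eta\|_c^2/G_c$. This is the excess risk of the convex loss $\frac1n\sum_{c,j,i}(h_{cji}-Y_{cji})^2/G_c$.

**Theorem 4.7 (Consistency bound).** *Let $\Pi$ be any set of rejectors, and suppose $V(\hat\pi;h)\ge\sup_{\pi\in\Pi}V(\pi;h)-\varepsilon$. Then*

$$F(\hat\pi,\bar h)\ \ge\ \sup_{\pi\in\Pi,\ s}\big\{\kappa\,\mathrm{mAP}(\pi,s)-B(\pi)\big\}-\varepsilon-4\sqrt{2\Delta(h)}-4\Delta(h).$$

For $L=1$, least squares followed by a concave maximization is thus Bayes-consistent for mAP. The results of this subsection are proved in Appendix C.

### 4.3 Generalization Bound

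Theorem 4.7 is useful only when $\eta$ can be estimated. We now remove that requirement.

Let $\mathcal R$ be a class of deterministic rejectors, and let $d\ge1$ bound the VC dimension of the functions $(x,j)\mapsto1_{r(x)=j}$. A *deferral oracle* receives finitely many inputs with cost vectors and returns an $r\in\mathcal R$ of least total cost. This is empirical risk minimization for ordinary two-stage L2D. Put $\Lambda=\max\{1,\max_cM/G_c\}$. We count real arithmetic operations, logarithms and evaluations of rejectors at unit cost.

**Theorem 4.8 (Agnostic learning for mAP).** *For every $\mathcal D$ and $\varepsilon,\delta\in(0,1)$, Algorithm 1 returns a policy $\hat P$ such that, with probability at least $1-\delta$,*

$$F(\hat P)\ \ge\ \sup_{r\in\mathcal R}\big\{\kappa_L\,\mathrm{mAP}(r,s^0)-B(r)\big\}-9\varepsilon .$$

*Its rejector is a finite mixture of members of $\mathcal R$. It uses*

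$$\widetilde O\big(\Lambda^2(d+\log(1/\delta))/\varepsilon^2\big)$$

*annotated images. The numbers of unannotated draws $(x,m)$, oracle calls and operations are polynomial in $n,J,M,L,\Lambda,d,1/\varepsilon$ and $\log(1/\delta)$.*

*For $L=1$, any learner with this guarantee needs $\Omega(d/\varepsilon^2)$ annotated images for small $\varepsilon$ and $\delta$, even if $n=J=M=\Lambda=1$ and the law of $(x,m)$ is known.*

Here $\widetilde O$ hides logarithms of the listed parameters. The proof is in Appendix E. For $L=1$, the learner matches the best rejector in $\mathcal R$ in polynomial time, although Proposition 4.3 shows that finding such a rejector can be intractable. Rescoring accounts for the difference.

### 4.4 Optimality of the Ratio

**Theorem 4.9 (Sharp threshold).** *For every $L\ge2$ and $\varepsilon>0$ there are constants $J$, $M$ and $y>0$ with the following property. Given an instance with finitely many images and zero fees, it is NP-hard to distinguish between these cases:*

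- *some deterministic rejector with native scores has $\mathrm{mAP}\ge y$;*
- *every policy has $\mathrm{mAP}\le(\kappa_L+\varepsilon)y$.*

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with polynomially many samples, oracle calls and operations achieves the guarantee of Theorem 4.8 with a larger constant than $\kappa_L$.*

The proof is in Appendix F. The first values are $\kappa_1=1$ and $\kappa_2\approx0.8536$; also $\kappa_{10}\approx0.6356$ and $\kappa_L\sim4/\ln L$.

The hardness has a concrete cause. Some boxes are often right but loosely placed, while others are rarely right but tightly placed. One ranking serves a class best when all its boxes are of the same kind. The rejector must therefore coordinate its choices across images, and this coordination can encode a constraint satisfaction problem.

## 5. Conclusion

With one overlap threshold, deferral for pooled mAP reduces efficiently to ordinary cost-sensitive deferral, although no fixed per-image cost is consistent. With $L$ thresholds, the same reduction applied to a square-root localization target achieves the best possible polynomial-time ratio.

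These are worst-case theoretical results, and we have not optimized the polynomial running time. The hard instances have many classes and a large constant number of agents. For $L=1$, the positive guarantees also hold for interpolated average precision (Remark E.2). For $L\ge2$, we do not determine the threshold for the interpolated, 101-point variant used by the COCO software.

## A. Algorithm

A *cut* is a slot function supported on one class $c$, of the form $\sigma_{cji}=1_{r(x)=j}\,1_{s^0_{cji}>\tau}$ with $r\in\mathcal R$, or of the same form with $\ge$ in place of $>$.

Let $\omega(\zeta)=\zeta\ln(e^2/\zeta)$. Choose $\zeta\le1/5$ with $\Lambda\omega(5\zeta)\le\varepsilon$ and $\zeta=\widetilde\Theta(\varepsilon/\Lambda)$. In particular, $\zeta\le\varepsilon$. Put

$$v_0=\varepsilon M/\Lambda,\qquad W=n(J+1)M,\qquad C_0=\Lambda^2/\varepsilon .$$

**Algorithm 1.**

1. Draw an annotated sample $S$, and set $h_1=0$.
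2. For $t=1,\dots,\lfloor(WC_0/\zeta)^2\rfloor+1$:
   - **(a)** Draw a fresh unannotated sample $S_t$. Use the oracle to find the cut maximizing $\widehat{\mathbb E}_S\sum\sigma Y-\widehat{\mathbb E}_{S_t}\sum\sigma h_t$. If this value exceeds $3\zeta M$, set $g_t=\sigma$.
   - **(b)** Otherwise, compute a rejector $\pi_t$ from $h_t$ by Lemma E.1, and store the candidate $P_t=(\pi_t,\bar h_t)$. On another fresh unannotated sample, compute its empirical selectors $\hat a_{c,v}$ and curves $\widehat T_c[h_t]$. Set $g_t=-\hat b$, where
     $$\hat b_c=\frac{\kappa}{nG_c}\int_{v_0}^\infty\frac{\widehat T_c[h_t](v)}{v^2}\,\hat a_{c,v}\,dv .$$
   - **(c)** Let $h_{t+1}$ be $h_t+\zeta g_t/(WC_0^2)$, clipped to $[0,1]$.
3. Draw a second annotated sample. Return the candidate with the largest empirical value of $\Psi(P_t;Y)$.

## B. Properties of the Area Functional

For a finite measure $\nu$ on $[0,1]$, put

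$$U_\nu(\theta)=\int(q-\theta)_+\,d\nu(q),\qquad R_\nu(p)=\max\{T_\nu(v):T_\nu(v)\ge pv\}.$$

The curve $T_\nu$ is concave and non-decreasing, and

$$U_\nu(\theta)=\max_{v\ge0}\{T_\nu(v)-\theta v\}\quad(\theta\ge0),\qquad T_\nu(v)=\min_{\theta\ge0}\{\theta v+U_\nu(\theta)\}.\tag{3}$$

Because $T_\nu(v)/v$ is non-increasing, the layer-cake formula applied to the first integral in (2) gives

$$A(\nu)=\int_0^1R_\nu(p)\,dp .\tag{4}$$

Hardy's inequality states that $\int_0^\infty(T/v)^2\le4\int_0^\infty(T')^2$ when $T(0)=0$. Together with $T_\nu/v\ge T_\nu'$, it gives

$$\int q^2\,d\nu\le A(\nu)\le2\int q^2\,d\nu .\tag{5}$$

**Lemma B.1 (Stability).** *Suppose $0\le T,\tilde T\le\min(v,M)$ and $\tilde T\ge T-\zeta M$, where $0<\zeta\le1$. Then $A(T)-A(\tilde T)\le M\omega(\zeta)$.*

*Proof.* We have $\frac12(T^2-\tilde T^2)\le T(T-\tilde T)\le\min(v,M)\min(v,\zeta M)$. Divide by $v^2$ and integrate. ∎

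**Lemma B.2 (Tangent inequality).** *If $A(\nu)>0$, then $A(\tilde\nu)\le\int\varphi_\nu\,d\tilde\nu$ for every $\tilde\nu$, with equality for $\tilde\nu=\nu$.*

*Proof.* Write $T=T_\nu$ and $p(v)=T(v)/v$. The function $p$ is locally Lipschitz on $(0,\infty)$ and non-increasing, from $q_0=p(0+)>0$ to $0$. Moreover, $-p'=(p-T')/v$. By Tonelli's theorem,

$$\int\varphi_\nu\,d\tilde\nu=\int_0^\infty\frac{p(v)}v\,U_{\tilde\nu}(T'(v))\,dv.\tag{6}$$

If $U_{\tilde\nu}(q_0)>0$, then (6) diverges at $0$, because $T'\le q_0$. Otherwise, (3) gives $R_{\tilde\nu}=0$ on $(q_0,1]$.

Let $0\le\theta\le p$ with $p>0$. Whenever $T_{\tilde\nu}(u)\ge pu$, equation (3) gives $U_{\tilde\nu}(\theta)\ge T_{\tilde\nu}(u)(1-\theta/p)$. Hence $(p-\theta)R_{\tilde\nu}(p)\le p\,U_{\tilde\nu}(\theta)$. Changing variables in (4) and taking $\theta=T'(v)$,

$$A(\tilde\nu)=\int_0^\infty R_{\tilde\nu}(p(v))\,\frac{p(v)-T'(v)}v\,dv\le\int_0^\infty\frac{p(v)}v\,U_{\tilde\nu}(T'(v))\,dv.$$

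For $\tilde\nu=\nu$ we have $U_\nu(T')=T-vT'$. By (2), the right side of (6) is then $2A(\nu)-A(\nu)$. ∎

## C. Proofs for Section 4.2

**Proof of Lemma 4.4.** Let $e_\ell\in\mathbb R^L$ be the unit vector whose first $\ell$ coordinates equal $1/\sqrt\ell$ and whose other coordinates vanish. Then $w^\top e_\ell=1$.

By (1), the vector $u=(T_c[Y^\ell](v))_\ell$ is non-negative and non-increasing. So $u=\sum_\ell\gamma_\ell e_\ell$ with $\gamma_\ell\ge0$, and in the Euclidean norm

$$|u|\le\sum_\ell\gamma_\ell=w^\top u\le|u|/\sqrt\kappa .$$

Since $T_c[\eta](v)=w^\top u/\sqrt L$, we obtain $\kappa|u|^2/L\le\kappa\,T_c[\eta](v)^2\le|u|^2/L$. Integrate using (2). ∎

**Proof of Lemma 4.5.** A selector is a mixture of prefixes of the reported list. For $\theta\ge0$, each prefix satisfies

$$\sum_{i\le k}(h_{cji}-\theta)\le\sum_{i\le k}(\bar h_{cji}-\theta)\le\sum_i(\bar h_{cji}-\theta)_+ .$$

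Thus $T_c[h](v)\le\theta v+U_\nu(\theta)$ for $\nu=\nu_c^{\pi,h}$, and (3) gives the inequality.

Within a list, $h$ and $\bar h$ have equal sums on each level set of $\bar h$. When $s=\bar h$, selectors are constant on these level sets. Hence $T_c[h]=T_c[\bar h]=T_\nu$. ∎

**Proof of Theorem 4.6.** Let $\nu_t=(1-t)\nu+t\nu'$ with $0<t<1$. If $A(\nu_t)>0$, Lemma B.2 gives

$$A(\nu_t)=\int\varphi_{\nu_t}\,d\nu_t\ \ge\ (1-t)A(\nu)+t\int\varphi_{\nu_t}\,d\nu'\ \ge\ (1-t)A(\nu)+tA(\nu').\tag{7}$$

If $A(\nu_t)=0$, all three measures are supported at $0$. In both cases $A$ is concave along the segment, so $V$ is concave.

The functions $U$ associated with two rejectors differ by at most $M\,\mathbb E\|\pi-\pi'\|_1$. By (3) and Lemma B.1, $V$ is norm-continuous on the set of rejectors, which is closed, bounded and convex in $L^2$. Being concave, $V$ is weakly upper semicontinuous, and so it attains its maximum.

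Now let $\mathcal L(\pi')=-\mathbb E\sum_j\pi'_jC^\pi_j$, with $0\cdot\infty=0$. Lemma B.2 gives $V(\pi';\eta)\le\mathcal L(\pi')$, with equality at $\pi'=\pi$. The stated support condition says exactly that $\pi$ maximizes $\mathcal L$. It is therefore sufficient.

Conversely, suppose $\pi$ is optimal. Fix $\pi'$ and put $\pi_t=(1-t)\pi+t\pi'$. Combining $V(\pi;\eta)\ge V(\pi_t;\eta)$ with the first inequality in (7) yields

$$V(\pi;\eta)\ge-\mathbb E\sum_j\pi'_jC_j^{\pi_t}.$$

As $t\downarrow0$, the curves of $\pi_t$ converge uniformly to those of $\pi$. They are concave, so their derivatives converge almost everywhere. Fatou's lemma in (6) now gives $\mathcal L(\pi)=V(\pi;\eta)\ge\mathcal L(\pi')$.

The last assertion follows from Lemmas 4.4 and 4.5. ∎

**Proof of Theorem 4.7.** Fix a policy and a slot function $g$. Cauchy–Schwarz applied to $a_{c,v'}-a_{c,v}\ge0$ gives $(T_c[g]')^2\le T_c[g^2]'$ almost everywhere. By Hardy's inequality, $A(T_c[g])\le2\|g\|_c^2$.

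The map $g\mapsto\sqrt{A(T_c[g])/G_c}$ is a seminorm. Its value at $\eta$ is at most $1$, because $T_c[\eta]\le\min(v,G_c)$. With $\xi_c^2=2\|h-\eta\|_c^2/G_c$, it follows that

$$|\Psi(P;h)-\Psi(P;\eta)|\le\frac1n\sum_c(2\xi_c+\xi_c^2)\le2\sqrt{2\Delta(h)}+2\Delta(h).$$

Apply this to $(\hat\pi,\bar h)$ and to a competing policy, then use Lemmas 4.5 and 4.4. ∎

## D. Proofs for Section 4.1

**Proof of Theorem 4.2.** (a) Calibration gives $s^0=\eta=\bar\eta$. The conditional mean of the cost is therefore $-\sum_{c,i}\eta_{cji}^2/G_c$. Its minimizers maximize $\frac1n\sum_cG_c^{-1}\int q^2\,d\nu_c^{\pi,\eta}$. The claim follows from Lemma 4.5 and (5).

(b) Give every image $M$ regions, where region $k$ has $k$ sites and all sites are disjoint. Each site of region $k$ holds an object with probability $k^{-1/2}$, independently of the other sites and of $x$. Let *list $k$* report the sites of region $k$, each with score $k^{-1/2}$. Choose $k^*$ to minimize $\mathbb E\rho(\text{list }k,z)$.

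Let $x=k$ with probability $1/(kH_M)$, where $H_M$ is the harmonic number. Agent 0 always reports list $k^*$, and agent 1 reports list $x$. Both agents are calibrated.

Always choosing agent 0 minimizes the expected cost. Away from $0$, its measure is $k^*\delta_{1/\sqrt{k^*}}$, which has area $1$.

Always choosing agent 1 gives $\nu/H_M$ away from $0$, where $\nu=\sum_{k\le M}\delta_{1/\sqrt k}$. For $v\le M$ we have $T_\nu(v)\ge2(\sqrt{v+1}-1)$. Since $A$ is homogeneous of degree one in the measure, this rejector has area at least

$$\frac2{H_M}\int_0^M\frac{dv}{(\sqrt{v+1}+1)^2}=\frac{2\ln M-O(1)}{H_M}.$$

This tends to $2$ as $M\to\infty$. ∎

**Proof of Proposition 4.3.** The independence number $\alpha$ of an $n$-vertex graph is NP-hard to approximate within $n^{1-\varepsilon}$ (Zuckerman, 2007). Take the vertices as classes. The images are the edges together with one extra image, all equally likely.

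The extra image holds one object of each class, which both agents report exactly, with score $1/2$. The image of an edge $\{c,c'\}$ is empty. On it, agent 0 reports $2n$ boxes of class $c$ and agent 1 reports $2n$ boxes of class $c'$, all with score $1$.

Let $f_c$ be the expected number of score-$1$ boxes of class $c$, summed over images. The average precision of class $c$ is

$$\int_0^1\frac{u}{u+f_c}\,du\le\min\Big\{1,\frac1{2f_c}\Big\}.$$

Adjacent classes satisfy $f_c+f_{c'}\ge2n$, so $\{c:f_c<n\}$ is independent. Thus $n\cdot\mathrm{mAP}\le\alpha+\frac12$. Conversely, a rejector can make $f_c=0$ throughout any independent set, which gives $n\cdot\mathrm{mAP}\ge\alpha$. ∎

## E. Proof of Theorem 4.8

**Uniform estimates.** Suppose a class of functions with range of length $b$ has at most $N$ restrictions to any $K$ points. Under the usual measurability conventions, with probability $1-\delta$ all its empirical means are within $O\big(b\sqrt{\ln(2N/\delta)/K}\big)$ of their expectations (Mohri et al., 2012, Chapter 3).

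By Sauer's lemma, $\mathcal R$ has at most $(K(J+1)+1)^d$ restrictions. Thresholding a fixed score gives at most $K(J+1)M+1$ restrictions per class. Selectors are convex combinations of a strict and a non-strict threshold, so they inherit these deviation bounds.

Fix a policy and $f\in\{h_t,Y\}$. Suppose the means of $\sum a$ and $\sum af$ are estimated within $\xi$ for all selectors $a$. Since selectors are totally ordered, the empirical selectors and curves satisfy

$$\langle|\hat a_{c,v}-a_{c,v}|,1\rangle_c\le\xi,\qquad|\widehat T_c[f](v)-T_c[f](v)|\le2\xi\qquad\text{for all }c,v.\tag{8}$$

**Lemma E.1 (Routing step).** *Given $h$, polynomially many unannotated draws, oracle calls and operations suffice to find, with probability $1-\delta$, a finite mixture $\pi$ of members of $\mathcal R$ such that $V(\pi;h)\ge\sup_{r\in\mathcal R}V(r;h)-\varepsilon$.*

*Proof.* Fix an integer $N$, a level $p=k/N$ with $1\le k\le N$, and a measure $\nu$ of mass $M$. For $\lambda\ge0$,

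$$\int(q+\lambda(q-p))_+\,d\nu=\max_{0\le v\le M}\{T_\nu(v)+\lambda(T_\nu(v)-pv)\}.$$

The expression in braces is concave in $v$ and affine in $\lambda$. By the minimax theorem, the minimum over $\lambda\in[0,N]$ equals

$$\max_{0\le v\le M}\{T_\nu(v)-N(pv-T_\nu(v))_+\}.$$

This is at least $R_\nu(p)$. It is at most $R_\nu(p-1/N)$, because the expression is negative whenever $T_\nu(v)<(p-1/N)v$.

For $\lambda\in[0,N]^{n\times N}$, define

$$H(\pi,\lambda)=\frac{\kappa}{nN}\sum_{c,k}\frac1{G_c}\int\big(q+\lambda_{ck}(q-k/N)\big)_+\,d\nu_c^{\pi,h}(q)-B(\pi).$$

The function $R_\nu$ is monotone and bounded by $M$. Comparing (4) with its Riemann sums therefore gives

$$\big|\min_\lambda H(\pi,\lambda)-V(\pi;h)\big|\le\Lambda/N.\tag{9}$$

For fixed $\lambda$, the quantity $-H(r,\lambda)$ is an expected deferral cost. These costs can be computed from $(x,m)$ and have magnitude at most $1+\Lambda(N+1)$. One oracle call on a fresh sample of polynomial size thus maximizes $H(\cdot,\lambda)$ over $\mathcal R$ to accuracy $\xi$.

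For fixed $r$, the function $H(r,\cdot)$ is convex. It has a subgradient that is the mean of a computable vector of norm at most $\Lambda$. A fresh sample estimates this subgradient to Euclidean accuracy $\xi$.

Let $D=N\sqrt{nN}$, the diameter of the domain of $\lambda$. For $e=1,\dots,E$, compute a $\xi$-best response $r_e$ to $\lambda_e$. Then take a projected descent step of size $D/(\Lambda\sqrt E)$, using the estimated subgradient of $H(r_e,\cdot)$. Online gradient descent has average regret at most $D\Lambda/\sqrt E$ (Zinkevich, 2003), and the estimation errors add at most $D\xi$.

Let $\pi$ be the uniform mixture of the $r_e$. Since $H$ is affine in $\pi$,

$$\min_\lambda H(\pi,\lambda)\ge\frac1E\sum_eH(r_e,\lambda_e)-D\Big(\frac\Lambda{\sqrt E}+\xi\Big).$$

By (9), each $H(r_e,\lambda_e)$ is at least $\sup_rV(r;h)-\Lambda/N-\xi$. Applying (9) once more, the total error is at most $2\Lambda/N+\xi+D(\Lambda/\sqrt E+\xi)$. Polynomial choices of $N$, $E$ and $1/\xi$ make this at most $\varepsilon$. ∎

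**Sample sizes.** Choose the samples so that the following all hold with probability $1-\delta$.

- The sample $S$ estimates $\langle\sigma,\eta\rangle$ within $\zeta M$ for all cuts, and each $S_t$ does the same for $\langle\sigma,h_t\rangle$.
- Every call to Lemma E.1 succeeds.
- In step (b), estimate (8) holds with $\xi=\varepsilon v_0/(3\Lambda)$.
- In step 3, estimate (8) holds for every candidate with $\xi=\zeta M$, and all expected fees are estimated within $\varepsilon$.

Each fresh sample is independent of the functions it is used to estimate. Only $S$ and the sample of step 3 are annotated. Their size is $\widetilde O((d+\log(1/\delta))/\zeta^2)$, as claimed.

**Progress.** Let $\Psi^*=\sup_{r\in\mathcal R}\Psi((r,s^0);\eta)$. Suppose that every candidate has $\Psi(P_t;\eta)<\Psi^*-5\varepsilon$. We show that every round then satisfies

$$\langle g_t,\eta-h_t\rangle\ge\zeta.\tag{10}$$

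If $g_t$ is chosen in step (a), the inner product exceeds $3\zeta M-2\zeta M\ge\zeta$.

Otherwise, every cut satisfies $\langle\sigma,\eta-h_t\rangle\le5\zeta M$. Selectors of $(r,s^0)$ are convex combinations of cuts, so each such policy has $T_c[h_t]\ge T_c[\eta]-5\zeta M$. Lemmas B.1, 4.5 and E.1 then give

$$\Psi(P_t;h_t)\ge\sup_rV(r;h_t)-\varepsilon\ge\Psi^*-2\varepsilon.$$

Now use $\frac12(T^2-\tilde T^2)\le T(T-\tilde T)$ for the curves of $P_t$:

$$3\varepsilon<\Psi(P_t;h_t)-\Psi(P_t;\eta)\le\frac\kappa n\sum_c\frac1{G_c}\int_0^\infty\frac{T_c[h_t](v)}{v^2}\,\langle a_{c,v},h_t-\eta\rangle_c\,dv.$$

The integrand is at most $1$, so the range $v<v_0$ contributes at most $\varepsilon$. Hence $\langle b,h_t-\eta\rangle>2\varepsilon$, where $b$ is the population version of $\hat b$. By (8),

$$\langle|\hat b-b|,1\rangle\le\frac1n\sum_c\frac1{G_c}\int_{v_0}^\infty\frac{3M\xi}{v^2}\,dv\le\frac{3\Lambda\xi}{v_0}=\varepsilon.$$

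Therefore $\langle\hat b,h_t-\eta\rangle>\varepsilon\ge\zeta$, which proves (10).

In both cases $|g_t|\le C_0$ pointwise, so $\|g_t\|^2\le WC_0^2$. Clipping cannot increase the distance to $\eta$. Thus (10) implies

$$\|h_{t+1}-\eta\|^2\le\|h_t-\eta\|^2-\frac{\zeta^2}{WC_0^2}.$$

Since $\|h_1-\eta\|^2\le W$, this cannot hold in every round. Hence some candidate has $\Psi(P_t;\eta)\ge\Psi^*-5\varepsilon$.

By (8) and Lemma B.1, step 3 estimates every candidate's value within $2\varepsilon$. So $\Psi(\hat P;\eta)\ge\Psi^*-9\varepsilon$, and Lemma 4.4 gives the guarantee.

**Computation.** In step (a), enumerate the class and the polynomially many threshold patterns on $S\cup S_t$. For each choice the objective is a sum of per-image gains, so one oracle call maximizes it.

The empirical selectors and curves can be taken piecewise linear in $v$, with polynomially many pieces. Thus $\hat b$ is a sum of elementary integrals. To evaluate $h_t$ on the boxes of agent $j$, replay the updates in order. This uses only $x$, $m_j$ and the stored rejectors, so no other agent is queried at test time.

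**Lower bound.** Let $x$ be uniform on $d$ shattered points. The two agents report two fixed disjoint boxes, with a constant score. The single object occupies one of these boxes, and occupies that of agent 1 with probability $\frac12\pm\gamma$, the sign depending on $x$.

No policy has precision above $\frac12+\gamma$. A policy that picks the right agent with probability $u$ therefore has $\mathrm{mAP}\le(\frac12+\gamma)u$. The best rejector has $\mathrm{mAP}=(\frac12+\gamma)^2$. Excess classification error is thus at most twice the loss in mAP.

For a suitable $\gamma=\Theta(\varepsilon)$, reaching excess error $18\varepsilon$ on this family requires $\Omega(d/\varepsilon^2)$ labels, although the marginal is known. This is the standard agnostic lower bound (Mohri et al., 2012, Chapter 3). Its averaging argument also applies to randomized predictors. ∎

**Remark E.2 (Interpolation for $L=1$).** The interpolated area of a curve $T$ is $\int_0^1\max\{T(v):T(v)\ge pv\}\,dp$. It is monotone in $T$, is at least $A(T)$, and equals $A(T)$ for concave $T$. By Lemma 4.5, the optimal value for each rejector is therefore unchanged. In the progress argument, each competing curve lies below the concave curve $\min\{v,M,T_{\nu_c^{r,h_t}}+5\zeta M\}$. Applying Lemma B.1 to this curve gives Theorem 4.8 for the interpolated area.

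## F. Proof of Theorem 4.9

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\delta>0$ there are finite alphabets $\Sigma_1,\Sigma_2$ such that the following problem is NP-hard. The input is a biregular bipartite graph on $\mathcal X\cup\mathcal U$, with a map $\psi_{xu}:\Sigma_1\to\Sigma_2$ on each edge. A labeling satisfies an edge if $\psi_{xu}$ sends the label of $x$ to the label of $u$. One must distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a $\delta$ fraction.

**The extremal mixture.** For a probability vector $\alpha'$ on $[L]$, put

$$Q(\alpha')=\sum_\ell\alpha'_\ell\,e_\ell e_\ell^\top,$$

with $e_\ell$ as in Appendix C. Set $w_{L+1}=0$ and $\alpha_\ell=\kappa\sqrt\ell\,(w_\ell-w_{\ell+1})>0$. Then $\sum_\ell\alpha_\ell e_\ell=\kappa w$. Since $w^\top e_\ell=1$, this gives $\sum_\ell\alpha_\ell=1$ and $Q(\alpha)w=\kappa w$.

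The symmetric matrix $Q(\alpha)$ has positive entries, and $w$ is a positive eigenvector. By the Perron–Frobenius theorem, its operator norm is $\kappa$. Consequently,

$$\|Q(\alpha')\|\le\min\{1,\ \kappa+\|\alpha'-\alpha\|_1\}.\tag{11}$$

Fix $\xi>0$. Choose a finite set $\Gamma$ and a map $\mathrm{col}:\Gamma\to[L]$ whose law $\tilde\alpha$ under the uniform distribution satisfies $\|\tilde\alpha-\alpha\|_1\le\xi$. We call the elements of $[L]$ *colors*.

**The instance.** The image is uniform on $\mathcal X$, and the agents are the elements of $\Sigma_1$. The classes are the pairs $c=(u,f)$ with $u\in\mathcal U$ and $f:\Sigma_2\to\Gamma$.

If $x$ is not adjacent to $u$, it has no objects of class $c$, and all lists for $c$ are padding with score $0$. Otherwise, $x$ has disjoint sites $(\ell,i)\in[L]\times[M]$ for class $c$. Site $(\ell,i)$ independently holds an object with probability

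$$\big(\sqrt i-\sqrt{i-1}\big)/\sqrt\ell .$$

The *list of color $\ell$* has $M$ boxes. Its $i$th box lies inside site $(\ell,i)$, has IoU $o_\ell$ with it, and has score $1/i$. When the site is occupied, this box is correct at exactly the first $\ell$ thresholds. So a prefix of length $k$ has expected true-positive vector

$$\sqrt k\,e_\ell.\tag{12}$$

On an image $x$ adjacent to $u$, agent $j$ reports for class $(u,f)$ the list of color $\mathrm{col}(f(\psi_{xu}(j)))$.

By regularity, the probability $b$ that $x$ is adjacent to $u$ does not depend on $u$. All classes therefore have the same expected number of objects, $G=b\sqrt M\sum_\ell\ell^{-1/2}$. Writing $\mathbf T_c=(T_c[Y^\ell])_\ell$ and taking $c$ uniformly,

$$\mathrm{mAP}=\frac{\mathbb E_cS_c}{LG},\qquad S_c=\frac12\int_0^\infty\frac{|\mathbf T_c(v)|^2}{v^2}\,dv.$$

Put $y_0=b\ln M/(2LG)$. This depends only on $L$ and $M$.

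**Completeness.** Send each image to its label in a satisfying labeling, and keep the native scores. Each class then receives lists of a single color. By (12), $|\mathbf T_c(bk)|=b\sqrt k$ for $k\le M$. Since $|\mathbf T_c|$ is non-decreasing,

$$S_c\ge\frac b2\Big(\sum_{k<M}k\Big(\frac1k-\frac1{k+1}\Big)+1\Big)=\frac b2H_M\ge\frac b2\ln M.$$

Hence $\mathrm{mAP}\ge y_0$.

**Soundness.** Suppose no labeling satisfies more than a $\delta$ fraction of the edges, and fix any policy. Let $\mu_u$ be the law of $\psi_{xu}(j)$, where $x$ is a uniform neighbor of $u$ and $j\sim\pi(x)$. Label each $u$ by a mode of $\mu_u$, and each $x$ by a draw from $\pi(x)$. The expected fraction of satisfied edges is $\mathbb E_u\|\mu_u\|_\infty$, so this quantity is at most $\delta$.

For $c=(u,f)$, let $\alpha^c$ be the image of $\mu_u$ under $\mathrm{col}\circ f$. The values of a uniformly random $f$ are independent, so

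$$\mathbb E_f\|\alpha^c-\tilde\alpha\|_2^2\le\|\mu_u\|_2^2\le\|\mu_u\|_\infty .$$

Together with (11), this gives

$$\mathbb E_c\|Q(\alpha^c)\|\le\kappa+\xi+\sqrt{L\delta}.\tag{13}$$

It remains to bound $S_c$ under arbitrary scores. The selector $a_{c,v}$ keeps a prefix of the reported list, of some random length $k$. Let $E_\ell$ be the event that this list has color $\ell$, so that $\Pr(E_\ell)=b\alpha_\ell^c$. Put $v_\ell=\mathbb E[k1_{E_\ell}]$. Then $\sum_\ell v_\ell\le\min(v,bM)$. By (12) and Cauchy–Schwarz, coordinatewise,

$$0\le\mathbf T_c(v)=\sum_\ell\mathbb E\big[\sqrt k\,1_{E_\ell}\big]\,e_\ell\le\sum_\ell\sqrt{b\,\alpha^c_\ell v_\ell}\;e_\ell .$$

The matrix with columns $\sqrt{\alpha^c_\ell}\,e_\ell$ has squared operator norm $\|Q(\alpha^c)\|$. Hence

$$|\mathbf T_c(v)|^2\le b\,\|Q(\alpha^c)\|\min(v,bM).$$

Also $|\mathbf T_c(v)|\le v$, because $\sqrt k\le k$. Use this last bound on $[0,b]$ and the previous one on $[b,\infty)$. Since $\|Q(\alpha^c)\|\le1$,

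$$S_c\le\frac b2\big(\|Q(\alpha^c)\|\ln M+2\big).$$

By (13), every policy satisfies

$$\mathrm{mAP}\le\Big(\kappa+\xi+\sqrt{L\delta}+\frac2{\ln M}\Big)y_0 .$$

**Conclusion.** Round the $LM$ occupation probabilities down to rationals, each by a factor in $[1-\xi,1]$. For every policy, all true-positive curves and $G$ change by factors in $[1-\xi,1]$. So every mAP changes by a factor in $[(1-\xi)^2,(1-\xi)^{-1}]$. Take $\xi$, $\delta$ and $1/\ln M$ small, and put $y=(1-\xi)^2y_0$. The instance has polynomial size, which proves the first claim.

For the second claim, let $\mathcal R$ contain all maps $\mathcal X\to\mathcal A$. Its oracle minimizes separately at each image. Both $d$ and $\Lambda$ are polynomial in the instance size, and the distribution can be sampled efficiently. The mAP of a returned policy can be computed to any fixed accuracy from its values on the finitely many images. A learner with ratio $\kappa_L+2\varepsilon$ and additive error $\varepsilon y/2$ would therefore distinguish the two cases in randomized polynomial time. ∎
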